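# Catalan Squares off the Diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $n$ equal squares lie along a diagonal and overlap at a common point, then restacking them gives $C_n$ different pictures, where $C_n$ is the Catalan number. We ask what happens when the squares keep their common point but leave the diagonal. For axis-parallel squares in general position, the placement is a permutation $\sigma$ of length $n$. Let $N(\sigma)$ be its number of pictures. We prove that the diagonal minimizes $N$ up to an absolute constant factor, and we characterize the placements with $N(\sigma)=4^{n+o(n)}$. We also prove that $N(\sigma)=5^{n+o(n)}$ whenever the longest monotone subsequence of $\sigma$ has length $o(n)$. So the smallest growth rate is 4, and the growth rate of almost every placement is 5. Whether the diagonal is the exact minimizer is left open.

## 1. Introduction

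**Task:** Three equal square cards of different colours lie on a table with parallel sides, overlapping at a common point. Restack them in all six ways without sliding them. How many pictures appear?

**Solution:** If the centres lie along a diagonal, then there are five, since the middle card can hide the whole overlap of the other two. If the centres form the pattern 132, then each pair overlaps somewhere outside the third card, and there are six.

### Catalan Squares

The pictures made by $n$ squares along a diagonal are the *Catalan squares* of Downing, Einstein, Hartung and Williams [2]. They correspond to 231-avoiding permutations. Williams [1] generalizes them by putting $k-1$ squares on each layer, which leads to pattern-avoiding words counted by the $k$-Catalan numbers. Here each layer has one square, and the placement varies instead.

> Is the Catalan count a feature of overlapping squares, or a feature of the diagonal?

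### Squares and Quadrants

Take $n$ axis-parallel unit squares with distinct colours and a common interior point. Let $P$ be the set of centres, and assume that no two centres share an $x$-coordinate or a $y$-coordinate.

- The *placement* is the permutation $\sigma$ formed by the heights of the centres from left to right. Every permutation occurs.
- A *layering* lists the squares from back to front.
- Its *picture* colours each covered point of the plane by the frontmost square there.

The squares covering a point $z$ are those whose centres lie in the unit square centred at $z$. Since $P$ has width and height less than 1, these subsets of $P$ are exactly the intersections of $P$ with axis-parallel quadrants. Thus a picture records the frontmost point of $P$ in every quadrant that meets $P$. The number $N(\sigma)$ of pictures depends only on $\sigma$.

### Earlier Work

Farzan, Munro and Raman [4, Lemma 5 and Remark 2] study quadrants that all open in one fixed direction. They show that there are at most $5^{n+o(n)}$ outcomes, and that a monotone sequence with one dominating point attains this. Applying their bound in each of the four directions gives $N(\sigma)\le 625^{n+o(n)}$. We borrow their ideas of choosing the invisible points first and then spending two bits on each visible point.

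Pictures are acyclic orientations of a hypergraph, so they are the vertices of a hypergraphic polytope [5, 6]. Our peelings are modelled on the convex-hull peeling sequences of Dumitrescu and Tóth [7], although we count pictures rather than sequences. The stack in Lemma 2 is Knuth's [8]. I know of no earlier study of how $N$ varies with the placement.

## 2. Generalizing the Catalan Theorem to All Placements

For a monotone placement, the quadrants cut out the intervals. A picture is then a Cartesian tree: the binary tree whose root is the frontmost point, with the two sides treated recursively.

**Theorem** (see [2, 3])**.** If $\sigma$ is monotone of length $n$, then $N(\sigma)=C_n$.

Call an entry of $\sigma$ *aligned* if it forms an inversion with no other entry, or with every other entry. The *defect* $d(\sigma)$ is the number of entries that are not aligned. For example, $d(12435)=2$ and $d(23451)=4$. Only monotone permutations have defect 0.

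**Theorem 1.** There are absolute constants $c>0$ and $\alpha,\beta>1$ such that every permutation $\sigma$ of length $n$ and defect $d$ satisfies
$$c\,\alpha^{d}\,C_n\;\le\;N(\sigma)\;\le\;(n+1)^2\,\beta^{d}\,4^n .$$

**Corollary.**

(a) The minimum of $N(\sigma)$ over permutations of length $n$ is $\Theta(C_n)$.

(b) $N(\sigma)>C_n$ whenever $d(\sigma)$ exceeds an absolute constant.

(c) Along any sequence of placements with $n\to\infty$, we have $N(\sigma)=4^{n+o(n)}$ if and only if $d(\sigma)=o(n)$.

Far from the diagonal, the growth rate does not depend on the placement.

**Theorem 2.** If $\sigma$ has length $n$ and its longest monotone subsequence has length $L$, then
$$N(\sigma)=5^{\,n+O(\sqrt{nL})},$$
with an absolute implied constant.

**Corollary.** If $L=o(n)$, then $N(\sigma)=5^{n+o(n)}$. A uniformly random placement has $5^{\,n+O(n^{3/4})}$ pictures with probability tending to 1.

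The last statement holds because $\Pr(L\ge k)\le 2\binom nk/k!$, which tends to 0 for $k=\lceil3\sqrt n\,\rceil$. Some restriction on $L$ is needed for the upper bound as well as the lower bound: Section 4 gives placements with growth rate above 5.

## 3. Proofs

### General Approach

We remove squares from back to front. Case ① proves both lower bounds by constructing many removal orders with different pictures. Case ② proves both upper bounds by rebuilding a picture from few comparisons.

Throughout, *higher* and *lower* refer to $y$-coordinates, while *in front* and *behind* refer to the layering.

### Staircases

A *direction* $q$ is one of NE, SE, SW, NW. Its opposite is $\bar q$, and the other two directions are *adjacent* to $q$. For $p\in T\subseteq P$, let $q_T(p)$ be the set of points of $T$ strictly in direction $q$ from $p$.

- The point $p$ is *$q$-exposed* in $T$ if $q_T(p)=\emptyset$. These points form a monotone sequence, the *$q$-staircase* of $T$.
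- It is *exposed* if it lies on some staircase, and *interior* otherwise.
- It is *aligned* in $T$ if it is exposed in two opposite directions. For $T=P$ this agrees with Section 2.
- Two points are *neighbours* if they are consecutive on some staircase.

For example, the staircases of 25314 are 25, 54, 14 and 21, and the entry 3 is interior.

We use the following facts, together with their rotations and reflections.

**(F1)** A $q$-quadrant that meets $T$ contains a $q$-exposed point. For NE, take its highest point of $T$.

**(F2)** Two $q$-exposed points are consecutive on their staircase if and only if some $q$-quadrant meets $T$ in exactly those two points. Indeed, a third point in the smallest such quadrant would lie in the rectangle between them, and by (F1) so would a $q$-exposed point. Exposed points stay exposed, and neighbours stay neighbours, when other points are deleted.

**(F3)** The NW-staircase rises from the leftmost point to the highest point. The NE-staircase falls from there to the rightmost point. Together they form the *roof*, a left-to-right path of neighbours. Its heights are unimodal, and it contains the two highest points.

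**(F4)** A point exposed in two adjacent directions is an end of both staircases. Hence every point has at most four neighbours, and a point that is not aligned in $T$ has at most two.

If $n\ge2$, then $P$ cannot have aligned points of both kinds. After a reflection, we assume that **every aligned point of $P$ is NW-exposed and SE-exposed**.

### Visible Points

In a layering of $T$, a point $p$ is *$q$-visible* if it is in front of all of $q_T(p)$. This can be read from the picture. A square appears in the picture exactly when its centre is $q$-visible for some $q$.

Let $V(T)$ count the pictures of $T$ in which every square appears, with $V(\emptyset)=1$. Let $X$ be the set of exposed points of $P$.

**Lemma 1.** $\displaystyle N(\sigma)=\sum_{X\subseteq S\subseteq P}V(S)$.

**Proof.** The set $S$ of visible points contains $X$, and deleting the other points leaves the picture unchanged. Conversely, take a layering of $S\supseteq X$ in which every point is visible, and put $P\setminus S$ behind it. By (F1), these extra points are invisible. ∎

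### Case ① Lower Bounds

#### Peelings and Codes

A *peeling* of $T$ is a word $w=v_1\cdots v_k$ of distinct points in which each $v_j$ is exposed in $T\setminus\{v_1,\dots,v_{j-1}\}$. Write $T-w$ for the points that remain. The peelings of length $|T|$ are exactly the layerings in which every point is visible.

Two peelings are *separated* if layerings of $T$ that begin with them always have different pictures. By (F2), it is enough that they force opposite orders on a pair of neighbours. The pair may be taken in the set that remains after a common prefix, since points at the back hide nothing.

A *code* is a set $K$ of pairwise separated peelings. Every code satisfies
$$V(T)\ge\sum_{w\in K}V(T-w).\tag{1}$$

Fix an integer $H\ge12$, and set $\lambda=4-12/H$. The *weight* of $K$ is $\sum_{w\in K}\lambda^{-|w|}$.

Codes can be composed, by following each $w\in K$ with the words of a code for $T-w$. If $K$ has weight at least $x$ and each following code has weight at least $y$, then the composite has weight at least $xy$.

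#### Peeling a Staircase

**Lemma 2.** Let $q$ be a direction. Let $Z$ be a subset, possibly empty, of one staircase of $T$ in a direction adjacent to $q$. Suppose that the $q$-staircase has $h$ points outside $Z$. Then $T$ has a code of weight at least
$$4^{-H}C_h\lambda^{-h}\ \ge\ 16^{-H}.$$
Each of its words contains those $h$ points, avoids $Z$, and removes points only while they are $q$-exposed.

**Proof.** We may take $q=\mathrm{NE}$. At any time, the *path* is the current NE-staircase without the points of $Z$, read from left to right. By (F4), a point of $Z$ can only occur at an end of the staircase. So consecutive points of the path are neighbours.

The first $s$ points of the path are held on a stack, with the $s$th on top. Let $e$ count the other points of the path, and let $r$ count the points removed so far. Start with $r=s=0$ and $e=h$. While $s+e\ge H$, branch over the available moves.

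- *Push*, if $e>0$: put the next point of the path on the stack.
- *Pop*, if $s>0$: remove the top point $v$ from the stack and from the current set.

A point that joins the staircase after a pop lies southwest of $v$. It is therefore lower than the remaining stack points, and since it is NE-exposed, it lies to their right. So the stack is still an initial segment of the path.

Once $s+e<H$, pop the entire stack, remove the other $e$ points that were on the path at that moment, and stop.

The resulting words have the stated properties. They also form a code. Where two branches first differ, one pushes $u$ onto its neighbour $v$ and the other pops $v$. The first puts $u$ behind $v$, and the second puts $v$ behind $u$.

To bound the weight, use the ballot numbers
$$B(s,e)=\frac{s+1}{s+e+1}\binom{s+2e}{e}.$$
They satisfy $B(0,h)=C_h$ and, for $s+e>0$,
$$B(s,e)=B(s+1,e-1)+B(s-1,e),$$
where terms with a negative argument are 0. Put $m=s+2e+3$. If $s+e\ge H-1$, then
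$$\frac{B(s,e+1)}{B(s,e)}=\frac{(m-1)(m-2)}{(e+1)(s+e+2)}\ge\frac{4(m-1)(m-2)}{m^2}\ge4-\frac{12}m\ge\lambda.\tag{2}$$

Give each state the potential $\Phi=B(s,e)\lambda^{-(r+s+e)}$. A push leads to potential $B(s+1,e-1)\lambda^{-(r+s+e)}$. By (2), a pop that adds $j$ points to the path leads to
$$B(s-1,e+j)\,\lambda^{-(r+s+e+j)}\ \ge\ B(s-1,e)\,\lambda^{-(r+s+e)}.$$
Thus branching never decreases the total potential, which starts at $C_h\lambda^{-h}$.

A stopping state yields a word of length $r+s+e$, and it has $B(s,e)\le2^{s+2e}\le4^H$. This proves the first bound. The second holds because (2) gives $C_h\ge\lambda^{h-H}$. ∎

**Proof of the lower bound in Theorem 2.** Let $X\subseteq S\subseteq P$. Apply Lemma 2 repeatedly to $S$, with $q=\mathrm{NE}$ and $Z=\emptyset$. Each application removes the whole current NE-staircase, so it shortens the longest increasing subsequence. Nothing remains after $L$ applications. Hence $V(S)\ge16^{-HL}\lambda^{|S|}$.

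We have $|X|\le4L$ and $\lambda\ge3$. So Lemma 1 gives
$$N(\sigma)\ \ge\ 16^{-HL}\lambda^{|X|}(1+\lambda)^{n-|X|}\ \ge\ 16^{-HL}\left(\tfrac34\right)^{4L}\left(5-\tfrac{12}H\right)^n .$$
Take $H=\lceil12\sqrt{n/L}\,\rceil$. ∎

#### Peeling around an Interior Point

Lemma 2 is wasteful when the staircases stay short. The next lemma covers that situation. It matters that $\mu>3$, since the choice of $S$ in Lemma 1 turns $\mu$ into $1+\mu>4$.

**Lemma 3.** Let $\mu=3.05$. There is an absolute constant $c_0>0$ such that $V(T)\ge c_0\mu^{|T|}$ for every $T$.

**Proof.** If $T$ has no interior point, apply Lemma 2 with $H=24$ once in each direction. This removes every point, so $V(T)\ge16^{-96}\,3.5^{|T|}$. Set $c_0=16^{-96}$.

Now suppose that $T$ has an interior point $o$. By (1) and induction on $|T|$, it suffices to find a code of nonempty words with $\sum_w\mu^{-|w|}\ge1$.

Let $a,b$ be the consecutive roof points with $a$ to the left of $o$ and $b$ to its right. The highest point on each side of $o$ lies on the roof and is higher than $o$. By unimodality, $a$ and $b$ are higher than $o$.

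Consider any $T'\subseteq T$ containing $a,b,o$. Walk right from $b$ along the roof of $T'$, and then along its SE-staircase to the lowest point. This walk avoids $a$, because $a$ is to the left of $b$ and has $o$ to its southeast. It ends at a point other than $b$. So **$b$ has a neighbour other than $a$ in $T'$**.

In $T$ itself, continue the walk up the SW-staircase for as long as its points are lower than $o$. It still avoids $a$. By (F1), it visits a point southeast of $o$ and a point southwest of $o$. So it visits at least three points, and one of the following holds.

1. The point $b$ has distinct neighbours $u,u'\ne a$. Let $K_b=\{b,\ ub,\ u'b\}$. These words are separated by the pairs $\{u,b\}$ and $\{u',b\}$.
2. The point $b$ has a neighbour $u\ne a$, and $u$ has a neighbour $u'\notin\{a,b\}$. Since $u$ is exposed, $u\ne o$. So $b$ has a neighbour $u''\ne a$ in $T-u$. Let $K_b=\{b,\ ub,\ u'ub,\ uu''b\}$. These words are separated by $\{u,b\}$ and $\{u,u'\}$ in $T$, and by $\{u'',b\}$ in $T-u$.

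Define $K_a$ symmetrically. The words of $K_b$ put $b$ behind $a$, and the words of $K_a$ do the opposite. Hence $K_a\cup K_b$ is a code, and
$$\sum_w\mu^{-|w|}\ \ge\ 2\left(\mu^{-1}+\mu^{-2}+2\mu^{-3}\right)>1.\qquad∎$$

For 25314, this code is $\{4,\ 14,\ 214,\ 134\}\cup\{5,\ 25,\ 125,\ 235\}$.

#### Gaining from the Defect

**Proof of the lower bound in Theorem 1.** Let $i\le d$ be the number of interior points of $P$. We prove one bound that is useful when $i$ is large, and another that is useful when $i$ is small.

Both bounds compose four applications of Lemma 2, the first of which has $h\ge n-d-1$. Since $C_h\ge4^{h-n}C_n$, the composite code has weight at least $\lambda^{-n}W$, where
$$W=4^{-7H}(\lambda/4)^{d+1}C_n .$$

*First bound.* Let $X\subseteq S\subseteq P$. Apply Lemma 2 to $S$ in all four directions, starting with NW. The NW-staircase contains the $n-d$ aligned points.

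Every word of the composite code contains $X$. Using (1), Lemma 3 and $\lambda\ge\mu$ (which holds for our choice of $H$ below), we get
$$V(S)\ \ge\ c_0\,\mu^{|S|-|X|}\sum_w\lambda^{|X|-|w|}\ \ge\ c_0\,\mu^{|S|-|X|}\lambda^{-i}\,W.$$
Summing over $S$ gives
$$N(\sigma)\ \ge\ c_0\,W\left(\frac{1+\mu}{4}\right)^{i}=c_0\,W\cdot1.0125^{\,i}.\tag{3}$$

*Second bound.* Each of the $d-i$ exposed points that are not aligned is $q$-exposed but not $\bar q$-exposed for some $q$. Choose $q$ so that the set $Y$ of all such points has $|Y|\ge(d-i)/4$.

For each $Z\subseteq Y$, let $T=(X\setminus Y)\cup Z$, and put $P\setminus T$ at the back. Apply Lemma 2 to $T$ in the three directions other than $q$. In the two directions adjacent to $q$, avoid the remaining points of $Z$.

Begin with a direction in $\{\mathrm{NW},\mathrm{SE}\}\setminus\{q\}$. If $q$ is NW or SE, then $Y$ contains no aligned point. Otherwise $Y$ is decreasing and contains at most one. So the first application has $h\ge n-d-1$.

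After these three applications only points of $Z$ remain, and they are all $\bar q$-exposed. A fourth application, in direction $\bar q$, removes them. This gives at least $\lambda^{|T|-n}W$ pictures.

Each of these pictures determines $Z$.

- A point of $Z$ is removed only while it is $\bar q$-exposed, so it is $\bar q$-visible.
- For $y\in Y\setminus Z$, the set $\bar q_P(y)$ contains a $\bar q$-exposed point of $P$ by (F1). That point lies in $T$, so $y$ is not $\bar q$-visible.

We may therefore sum over $Z$:
$$N(\sigma)\ \ge\ W\lambda^{-i}\left(1+\tfrac1\lambda\right)^{|Y|}\ \ge\ W\,4^{-i}\left(\tfrac54\right)^{(d-i)/4}.\tag{4}$$

*Combining the bounds.* If $i\ge d/50$, then (3) gives $N(\sigma)\ge c_0We^{0.00024d}$. If $i<d/50$, then (4) gives $N(\sigma)\ge We^{0.02d}$.

Take $H=10^5$, so that $\lambda/4\ge e^{-0.00004}$. The lower bound follows with $\alpha=e^{0.0002}$. ∎

### Case ② Upper Bounds

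#### Profiles

Fix a layering $\pi$ of a set $S$ in which every point is visible. Let $S_q$ be the set of $q$-visible points, and let
$$A_q=S_q\cup\bigcup_{p\in S_q}q_S(p).$$
The four sets $A_q$ form the *profile* of the picture. The set $A_q$ is closed under moving in direction $q$ within $S$. It is therefore determined by its own $\bar q$-staircase, which is a monotone subsequence.

We also have
$$A_q\cap A_{\bar q}=S_q\cap S_{\bar q}.\tag{5}$$
To see this, let $u$ lie in the left side. There is $p\in S_q$ with $u\in\{p\}\cup q_S(p)$, and there is $p'\in S_{\bar q}$ with $p'\in\{u\}\cup q_S(u)$. Unless $p=u=p'$, we have $p'\in q_S(p)$. Then each of $p,p'$ would be in front of the other.

#### Rebuilding a Picture

The following procedure knows $S$ and the profile. It may ask which of two points is in front in $\pi$.

Start with $T=S$. In each round, ask about every pair of neighbours in $T$ that has not been asked about before. Then remove from $T$ the leftmost point $v$ satisfying these rules.

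- **(R1)** $v$ is exposed in $T$ and is behind all of its neighbours in $T$.
- **(R2)** Whenever $v\in A_q\cap A_{\bar q}$, the point $v$ is both $q$-exposed and $\bar q$-exposed in $T$.
- **(R3)** Whenever $u\in T$ and $q_T(u)=\{v\}$, we have $u\in A_q$.

**Lemma 4.** The procedure removes all of $S$, and the order of removal has the same picture as $\pi$.

**Proof.** We maintain the following invariant: the removed points in order of removal, followed by $T$ in the order of $\pi$, give the picture of $\pi$. In particular, a point $u\in T$ lies in $S_q$ exactly when it is in front of all of $q_T(u)$.

*A suitable point exists.* Let $v$ be the backmost point of $T$. It is exposed in every direction in which it is visible. This gives (R1), and with (5) it gives (R2). If $q_T(u)=\{v\}$, then $u\in S_q$, which gives (R3).

*Any suitable point can be moved to the back of $T$.* Let $v$ satisfy the rules. We must show that $v$ is not frontmost in any quadrant containing at least two points of $T$. First note:

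> $(*)$ If $v$ is on the roof of $T$, then $v$ is not frontmost in any upper half-plane containing at least two points of $T$.

Indeed, by (F3) the roof points in such a half-plane form a path with at least two points. If it contains $v$, then it contains a neighbour of $v$, and (R1) applies. The rotations of $(*)$ hold too.

Now suppose that $v$ is frontmost in a quadrant $Q$ with $|Q\cap T|\ge2$. By symmetry, $Q$ is a NE-quadrant, so $v\in S_{\rm NE}$. There are two cases.

1. *$v$ is not NE-exposed in $T$.* If $v$ were NW-exposed, it would be frontmost among the points at least as high as itself, contradicting $(*)$. Similarly, it is not SE-exposed. So it is SW-exposed, and $v\in S_{\rm NE}\cap S_{\rm SW}$. This contradicts (R2).

2. *$v$ is NE-exposed in $T$.* Move the corner of $Q$ right and then up until it reaches $v$. Points leave one at a time, so at some moment $Q\cap T=\{u,v\}$, with $u$ behind $v$. By (R1) and (F2), $u$ is not NE-exposed. Hence $\mathrm{NE}_T(u)=\{v\}$ and $u\notin S_{\rm NE}$.

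   By (R3), $u\in A_{\rm NE}$, so (5) gives $u\notin S_{\rm SW}$. Since $u$ is visible, it lies in $S_{\rm NW}$ or $S_{\rm SE}$. In the first case, $v$ is frontmost among the points at least as high as $u$, contradicting $(*)$. The second case is symmetric. ∎

#### Counting the Questions

Fix $S$ and a profile, and choose one layering for each picture with that profile. The procedure is deterministic. So by Lemma 4, the runs for two different pictures agree up to some question and then receive different answers.

Charge each question to whichever of its two points is removed first. At that time the two points are still neighbours by (F2), and the charged point is the one behind by (R1).

**Proof of the upper bound in Theorem 2.** By (F4), a point is charged at most twice, unless it is aligned in $T$ when it is removed. In that case it is charged at most four times.

The points removed while NW-exposed and SE-exposed form an increasing sequence, since each is southwest or northeast of all later ones. Likewise, those removed while NE-exposed and SW-exposed form a decreasing sequence. So there are at most $2|S|+4L$ questions, and each profile has at most $4^{|S|}16^L$ pictures.

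There are at most $\sum_{j\le L}\binom nj\le(en/L)^L$ monotone subsequences, and hence at most $(en/L)^{4L}$ profiles. Lemma 1 gives
$$N(\sigma)\ \le\ \left(\frac{2en}{L}\right)^{4L}\sum_{S\subseteq P}4^{|S|}\ =\ \left(\frac{2en}{L}\right)^{4L}5^n .$$
Finally, $L\log(2en/L)=O(\sqrt{nL})$. ∎

**Proof of the upper bound in Theorem 1.** In this proof, *aligned* means aligned in $P$.

The sets $S$, $A_{\rm NW}$ and $A_{\rm SE}$ contain all aligned points, so each has at most $2^d$ possibilities. The sets $A_{\rm NE}$ and $A_{\rm SW}$ are determined by decreasing subsequences. Such a subsequence either has no aligned point or consists of a single point. So each of these two sets has at most $(n+1)2^d$ possibilities.

Fix these five sets, and answer the questions at random. If exactly one of the two points is aligned, declare it to be behind with probability $2^{-1/2}$. Otherwise toss a fair coin. We bound the probability of obtaining the run for a given picture.

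Consider an aligned point $v$ at the time of its removal. It has at most two neighbours to its northeast, one on the NW-staircase and one on the SE-staircase. If either is aligned, then that point is next on both staircases, so it is the only one. In every case, the answers on this side contribute a factor of at least $1/2$. The same holds to the southwest, and $v$ has no other neighbours.

Each remaining point is charged at most four answers, each of probability more than $1/4$.

So every picture's run has probability at least $4^{-(n-d)}4^{-4d}$. These events are disjoint, so there are at most $4^{n+3d}$ pictures for the five fixed sets. Altogether,
$$N(\sigma)\le(n+1)^2\,2^{11d}\,4^n.\qquad∎$$

## 4. Additional Observations

### Moving One or Two Squares

The typical growth rate is not the largest. Let $a_m$ count binary trees with $m$ nodes together with a set of painted nodes that is closed under taking parents. The numbers $1,2,6,21,80,322,\dots$ count the vertices of the multiplihedra [9].

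If $C(x)$ is the Catalan generating function, then $A(x)=\sum_m a_mx^m$ satisfies $A=C+xA^2$. Its dominant singularity is at $4xC(x)=1$, that is, at $x=3/16$. Hence $a_m=(16/3)^{m+o(m)}$.

Part (a) below restates a known description of the multiplihedron in terms of squares (compare [10]). Part (b) adds the dominating point used in [4].

**Proposition.** Let $m\ge1$.

(a) If $\sigma=m,m-1,\dots,1,m+1$, then $N(\sigma)=a_m$.

(b) If $\sigma=1,m+1,m,\dots,2,m+2$, then $N(\sigma)\ge\sum_k\binom mk a_k=(19/3)^{m+o(m)}$.

**Proof.** (a) Let $t$ be the last point. Every quadrant cuts out an interval of the decreasing run, with or without $t$. All intervals occur without $t$, and every pair $\{z,t\}$ occurs. So a picture amounts to the Cartesian tree of the run together with the set of points in front of $t$. This set can be any set closed under taking parents.

(b) Choose $k$ points of the run, and put its other points at the back. Put the first point $p$ next. Then layer the chosen points and the last point as in (a). Each pair $\{p,z\}$ with $z$ in the run is cut out by a quadrant, so the picture determines which points were chosen. ∎

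| Placement | Number of pictures |
|---|---|
| Diagonal | $C_n$ |
| Defect $o(n)$ | $4^{n+o(n)}$ |
| Longest monotone subsequence $o(n)$ | $5^{n+o(n)}$ |
| Proposition (a) | $(16/3)^{n+o(n)}$ |
| Proposition (b) | at least $(19/3)^{n+o(n)}$ |

### Open Questions

The constants in Theorem 1 are far from optimal, and I have not been able to remove the factor $c$.

**Conjecture.** Every non-monotone permutation $\sigma$ of length $n$ has $N(\sigma)>C_n$.

By Theorem 1, any counterexample has bounded defect.

The largest growth rate also remains open. The Proposition and [4] place it between $19/3$ and $625$.
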